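# A Necessary and Sufficient Condition for Robust Sparse Reconstruction from Phase-only Measurements

Claude

*Autonomous unpublished manuscript*

Abstract—**We characterize the matrices whose phase-only measurements permit robust sparse reconstruction. The characterization is a deterministic condition that does not depend on the signal, which we call the restricted phase property. Up to constants, it holds on compressible signals if and only if some decoder has error proportional to the phase noise and the sparsity defect, even when a constant fraction of the phases is erased. In that case convex programming provides such a decoder. We further show that every stable angle embedding of complex signals with additive distortion 1/20 has this property. Thus a coarse embedding of complex compressible signals guarantees exact convex reconstruction of sparse signals, which answers a question of Boufounos. If only exactly sparse signals are embedded, an embedding of order $O(K\log^2 2K)$ still allows a linear program to recover every $K$-sparse signal exactly, despite a constant fraction of arbitrary errors. This last result uses a preconditioned matrix, which we prove exists but do not compute efficiently.**

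## I. Introduction

Classical compressive sensing (CS) owes much of its reach to the restricted isometry property (RIP). This one condition on the matrix ensures both that sparse signals have distinct measurements and that convex programming finds them robustly [1]. Boufounos [2] proposed to keep only the phase of each complex measurement. He showed that Gaussian phases preserve the angles between sparse signals up to an additive error, and he observed exact reconstruction in experiments. He left open whether such *stable angle embeddings* can play the second role of the RIP, that is, guarantee exact, tractable and robust reconstruction.

In this paper we resolve that question for convex reconstruction, as a consequence of a characterization valid for all matrices. We identify a condition, the restricted phase property (RPP), which is necessary for any decoder to be robust to noise, erasures and approximate sparsity. The same condition is sufficient for a convex decoder. Under this notion of robustness, restricting to convex decoders therefore costs only constant factors, whatever the matrix. We also prove that an angle embedding of complex signals with a fixed distortion has the RPP, so its additive error does not appear in the reconstruction error.

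The kind of signals embedded matters. An embedding of real signals alone does not give exact reconstruction. An embedding of exactly sparse complex signals does, by linear programming, but the matrix may have to be preconditioned first. An embedding of complex compressible signals needs no preconditioning and also gives stability to approximate sparsity.

This work complements the exact recovery theory for complex Gaussian matrices. Jacques and Feuillen [3] proved recovery of a fixed signal, Chen and Ng [4] proved uniform recovery, and Chen, Ng and Scarlett [5] proved robust instance optimality. These proofs verify the RIP for an auxiliary matrix that changes with the signal. The framework of Chen and Maleki [6] for other nonlinear measurements also uses a signal-dependent sufficient condition. For general matrices, the $(\ell_1,\ell_2)$-RIP gives approximate recovery from phases [7], and rank conditions characterize uniqueness for unstructured signals [8]. The closest result for linear measurements is due to Lecué and Mendelson [9]: a lower isometry bound and bounded column norms imply $\ell_1$ recovery. Neither hypothesis is available here, because phases are unaffected by the scale of each row.

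Section II reviews the background and fixes notation. Section III introduces the RPP and states the results. Section IV contains the proofs, and Section V discusses what remains open.

## II. Background

### A. Sparse and Compressible Signals

Throughout, $A\in\mathbb C^{M\times N}$ has rows $a_m$, and $N\ge3$. We write $\operatorname{avg}f_m=M^{-1}\sum_m f_m$, and $\operatorname{frac}\{\cdot\}$ for the fraction of rows with a given property. The $s$-sparse vectors in $\mathbb R^N$ form the set $\mathcal S_s$. They are contained in the set of compressible vectors
$$\mathcal C_s=\{u\in\mathbb R^N:\|u\|_1\le\sqrt s\,\|u\|_2\}.$$
The corresponding subsets of $\mathbb C^N$ are $\mathcal S_s^{\mathbb C}$ and $\mathcal C_s^{\mathbb C}$. The $\ell_1$ distance from $x$ to $\mathcal S_K$ is $\sigma_K(x)$, and
$$\|u\|_{(k)}=\|u\|_2+\|u\|_1/\sqrt k .$$
We use the standard block decomposition [1]. If the coordinates of $u$ are sorted by magnitude and split into blocks of size $k$, then the $\ell_2$ norms of all blocks after the first sum to at most $\|u\|_1/\sqrt k$.

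### B. Phase-Only Compressive Sensing

The measurements are
$$y=\angle(Ax), \tag{1}$$
where $\angle$ is the principal angle and $\angle0=0$. They do not determine the norm of $x$, so we reconstruct unit vectors. The matrix is an *$\epsilon$-stable angle embedding* of a set if all nonzero $x,x'$ in that set, with measurements $y,y'$, satisfy
$$\left|\frac1\pi\operatorname{avg}\big|\angle e^{i(y_m-y'_m)}\big|-\frac1\pi\arccos\frac{\Re\langle x,x'\rangle}{\|x\|_2\|x'\|_2}\right|\le\epsilon. \tag{2}$$
For real signals this is the definition in [2]. For fixed $\epsilon$, complex Gaussian matrices also embed $\mathcal C_s^{\mathbb C}$ with $M=O(s\log(2N/s))$ rows. This follows by averaging the sign embedding of [10], applied to $\Re(e^{i\phi}Ax)$, over $\phi$.

With $\tilde a_m=e^{-iy_m}a_m$, the convex program proposed in [2] is
$$\min_u\|u\|_1\quad\text{s.t.}\quad \Im(\tilde a_mu)=0,\quad \Re(\tilde a_mu)\ge0,\quad \textstyle\sum_m\tilde a_mu=1. \tag{3}$$

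## III. The Restricted Phase Property

### A. Acquisition Model and Definition

A *$(\tau,\delta)$-observation* of $x$ consists of a set $I$ of at least $(1-\delta)M$ rows and numbers $y_m$ such that
$$|\angle(\tilde a_mx)|\le\tau\qquad(m\in I).$$
The other rows are erased. The guarantee we seek, for every such observation of a unit vector $x$, is
$$\|\hat x-x\|_2\le\Lambda\left(\tau+\sigma_K(x)/\sqrt K\right). \tag{4}$$
It includes exact recovery of $K$-sparse signals when $\tau=0$. We work with real signals. Complex signals are covered by using the matrix $[A,\ iA]$ on $\mathbb R^{2N}$.

A *plane* is a two-dimensional real subspace. On a plane $P$, the row $a_m$ is a real-linear map to $\mathbb C\cong\mathbb R^2$, with singular values $\rho_m^+(P)\ge\rho_m^-(P)$. For any orthonormal basis $x,v$ of $P$, set
$$\omega_m(P)=\frac{2\rho_m^+\rho_m^-}{(\rho_m^+)^2+(\rho_m^-)^2}=\frac{2\,|\Im(\overline{a_mx}\,a_mv)|}{|a_mx|^2+|a_mv|^2}, \tag{5}$$
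with $\omega_m(P)=0$ if the row vanishes on $P$. This number lies in $[0,1]$ and measures how round the image of the unit circle of $P$ is. It does not depend on the scale of the row. When $\rho_m^+>0$, it lies between $\rho_m^-/\rho_m^+$ and $2\rho_m^-/\rho_m^+$.

We say that $A$ has the *RPP on $\mathcal W$ with constant $\kappa\in(0,1]$* if
$$\operatorname{avg}\omega_m(P)\ge\kappa\quad\text{for every plane }P\subset\mathcal W. \tag{6}$$

The RPP separates signals at every scale. Let unit vectors $u,u'$ at angle $\theta$ span $P$. Then $|\Im(\overline{a_mu}\,a_mu')|=\rho_m^+\rho_m^-\sin\theta$, while $|a_mu||a_mu'|\le(\rho_m^+)^2$. Hence, if $\omega_m(P)>0$, both measurements are nonzero and
$$\omega_m(P)\sin\theta\le2\,|\angle(a_mu'/a_mu)|. \tag{7}$$

### B. Stable Angle Embedding

An embedding of real signals cannot suffice for exact recovery. A real Gaussian matrix embeds $\mathcal S_s$ [11], yet its measurements of real signals are signs and take finitely many values.

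Complex signals expose this defect. A row that nearly collapses a plane to a line exaggerates certain angles in the complex span of that plane. Since (2) limits this exaggeration, many rows must be round.

**Theorem 3.1:** If $A$ is a $\frac1{20}$-stable angle embedding of $\mathcal S_s^{\mathbb C}$, then it has the RPP on $\mathcal S_s$ with constant $\frac1{30}$. If it is a $\frac1{20}$-stable angle embedding of $\mathcal C_{3s}^{\mathbb C}$, then it has the RPP on $\mathcal C_s$ with constant $\frac1{30}$. In both cases the conclusion also holds for $[A,\ iA]$.

### C. Reconstruction

The normalization in (3) depends on the row scales, which the RPP does not control. We replace it by one computed from an analytic center [12]. It plays the role of an anchor vector [13].

Given $K$, $\kappa$ and $\tau\le\pi/3$, put $\mu=\kappa^3/6144$ and $k=64K/\mu^2$. The signals consistent with the observation form the polyhedral cone
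$$\mathcal K=\{u:|\angle(\tilde a_mu)|\le\tau\text{ for all }m\in I\}.$$
Let $I'\subset I$ be the rows that do not vanish identically on $\mathcal K$. They can be found by linear programming, and $I'=I$ if no measurement is zero. First compute
$$z\in\arg\max_{\|u\|_{(k)}\le1}\sum_{m\in I'}\log\Re(\tilde a_mu),\qquad g(u)=\frac1M\sum_{m\in I'}\frac{\Re(\tilde a_mu)}{\Re(\tilde a_mz)}, \tag{8}$$
where $\log t=-\infty$ for $t\le0$. Then solve the linear program
$$\hat u\in\arg\min_u\|u\|_1\quad\text{s.t.}\quad u\in\mathcal K,\quad g(u)=1, \tag{9}$$
and return $\hat x=\hat u/\|\hat u\|_2$. If (9) is infeasible or $\tau>\pi/3$, return $0$.

**Theorem 3.2:** There is an absolute constant $C$ with the following property. Let $A$ have the RPP on $\mathcal C_s$ with constant $\kappa$, where $s\ge CK/\kappa^6$. For every unit $x\in\mathbb R^N$ and every $(\tau,\kappa/4)$-observation of $x$, the decoder (8)–(9) satisfies
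$$\|\hat x-x\|_2\le\max\left\{\frac{8\sigma_K(x)}{\sqrt K},\ \frac{11\tau}{\kappa}\right\}.$$

Together with Thm. 3.1, this gives (4) for every $\frac1{20}$-stable angle embedding of $\mathcal C^{\mathbb C}_{C'K}$, with absolute constants $C'$ and $\Lambda$. No randomness and no upper isometry bound are assumed.

### D. Necessity

A robust decoder must distinguish nearby signals using many rows. We show that this forces many rows to be round.

**Theorem 3.3:** For every $\delta\in(0,1)$ and $\Lambda\ge1$ there is $c>0$ with the following property. Consider any decoder, tractable or not, which receives $\tau$ and a $(\tau,\delta)$-observation.

1. If it satisfies (4) for all $\tau$ and all unit $x\in\mathcal S_K$, then $A$ has the RPP on $\mathcal S_K$ with constant $c$.
2. If it satisfies (4) for all $\tau$ and all unit $x\in\mathbb R^N$, then $A$ has the RPP on $\mathcal C_{cK}$ with constant $c$.

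Thus, whenever any decoder achieves (4) for all signals, so does (8)–(9). The parameters $K$, $\delta$ and $\Lambda$ change by factors that depend only on $\delta$ and $\Lambda$.

### E. Embeddings of Exactly Sparse Signals

An embedding of sparse signals may contain a few enormous entries. As with the spiky matrices of [9], these defeat $\ell_1$ minimization.

Take an $\epsilon$-stable angle embedding of $\mathcal S_s^{\mathbb C}$ with $N>2M$. For each $m$, add $T$ to entry $(m,2m-1)$ and $iT$ to entry $(m,2m)$. A pair of $s$-sparse signals is affected in at most $2s$ rows, so the new matrix $A$ has distortion at most $\epsilon+2s/M$. As $T\to\infty$, the first $2M$ columns supply a real vector $u_T$ with $Au_T=Ae_N$ and $\|u_T\|_1\to0$. Hence (3) fails on the basis vector $e_N$, however the rows are rescaled. Moreover, $e_N-2u_T$ and $-e_N$ have the same measurements, so no decoder satisfies (4) for all signals with $\Lambda$ independent of $T$.

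Nevertheless, removing a few entries and rescaling the rows always reveals an $(\ell_1,\ell_2)$ restricted isometry $B$, with constant distortion. With $\tilde b_m=e^{-iy_m}b_m$, we then use the following robust form of (3):
$$\hat u\in\arg\min_u\ \lambda\|u\|_1+\operatorname{avg}|\Im(\tilde b_mu)|\quad\text{s.t.}\quad\operatorname{avg}\Re(\tilde b_mu)=1. \tag{10}$$
Again $\hat x=\hat u/\|\hat u\|_2$, or $0$ if the program is infeasible.

**Theorem 3.4:** For every $\kappa\in(0,1]$ there are $C,c>0$ with the following property. Let $A$ have the RPP on $\mathcal S_s$ with constant $\kappa$, where $s\ge CK\log^2(2K)$. Then there are $\lambda>0$ and a matrix $B$, obtained from $A$ by zeroing at most $CM/s$ entries per column and multiplying the rows by positive factors, such that:

1. Every $v\in\mathcal S_K$ satisfies $c\|v\|_2\le\|Bv\|_1/M\le C\|v\|_2$.
2. If $x\in\mathcal S_K$ is a unit vector and $y\in\mathbb R^M$ satisfies $|\angle(\tilde a_mx)|\le\tau$ outside an unknown set of at most $cM$ rows, then (10) gives $\|\hat x-x\|_2\le C\tau$.

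The phases are still measured with $A$, and one matrix $B$ serves all signals. By Thm. 3.1, the theorem applies to every $\frac1{20}$-stable angle embedding of $\mathcal S_s^{\mathbb C}$. By Thm. 3.3, its hypothesis is necessary up to constants and the factor $\log^2(2K)$ in the order.

## IV. Proofs

### A. Proof of Theorem 3.1

Let $P\subset\mathbb C^N$ be a real plane, with basis $x,v$ orthonormal for $\Re\langle\cdot,\cdot\rangle$. This covers both $A$ and $[A,\ iA]$, since passing from $\mathbb R^{2N}$ to $\mathbb C^N$ increases neither the sparsity nor the $\ell_1$ norm.

Put $p=(x-iv)/2$ and $p'=(x+iv)/2$. Then $\langle p,p'\rangle=0$ and $\|p\|_2^2+\|p'\|_2^2=1$. For a row that does not vanish on $P$, (5) becomes
$$\omega_m(P)=\tanh|t_m|,\qquad t_m=\log|a_mp'/a_mp|\in[-\infty,\infty].$$

We test (2) on $u_\pm=p+e^{\pm1/2+i\phi}p'$, with $\phi$ uniform. Up to a unimodular factor,
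$$u_\pm=\tfrac12\big[(1+\gamma)x'+i(\gamma-1)v'\big],\qquad\gamma=e^{\pm1/2},$$
for unit vectors $x',v'\in P$. If $P\subset\mathcal S_s^{\mathbb C}$, its vectors have a common support of size at most $s$, so $u_\pm\in\mathcal S_s^{\mathbb C}$. If $P\subset\mathcal C_s^{\mathbb C}$, then $\|u_\pm\|_1\le\max(1,\gamma)\sqrt s$ and $\|u_\pm\|_2\ge\min(1,\gamma)$, so $u_\pm\in\mathcal C_{3s}^{\mathbb C}$.

With $r=\|p'\|_2/\|p\|_2\in[0,\infty]$, the angle between the test vectors is
$$\arctan(e^{1/2}r)-\arctan(e^{-1/2}r)\le\tfrac12 .$$

For finite $t_m$, their mean absolute phase difference in row $m$ is $G(t_m)$, where
$$G(t)=\Phi(t+\tfrac12)-\Phi(t-\tfrac12),\qquad\Phi(t)=\frac1\pi\int_0^\pi\angle(1+e^{t+i\phi})\,d\phi .$$
Indeed, the integrand increases with $t$, and
$$\Phi'(t)=\frac1\pi\int_0^\pi\frac{\sin\phi\,d\phi}{2(\cosh t+\cos\phi)}=\frac1\pi\log\coth\frac{|t|}2 .$$
Since $\Phi'$ is even and decreasing in $|t|$, the nonnegative function $G$ is concave on $[-\frac12,\frac12]$. On that interval, therefore, $G(t)\ge G(0)(1-2|t|)$. Concavity of $\tanh$ on $[0,\frac12]$ gives
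$$G(t)\ge G(0)\left(1-\frac{\tanh|t|}{\tanh(1/2)}\right).$$
For $|t|>\frac12$ the right side is negative, so this lower bound applies to every row that does not vanish on $P$. Also,
$$\frac{G(0)}\pi\ge\frac2{\pi^2}\int_0^{1/2}\log\frac2t\,dt=\frac{1+\log4}{\pi^2}>0.241 .$$

Applying (2) to $x$ and $-x$ shows that at most $M/20$ rows vanish on $P$. Averaging (2) for $u_\pm$ over $\phi$ now yields
$$0.241\left(0.95-\frac{\operatorname{avg}\omega_m(P)}{\tanh(1/2)}\right)\le\frac1{2\pi}+\frac1{20}<0.21 .$$
Hence $\operatorname{avg}\omega_m(P)>0.036>\frac1{30}$. ∎

### B. Proof of Theorem 3.2

Choose $C$ so that $s\ge5k$, and write $\sigma=\sigma_K(x)$. We may assume $\tau\le\pi/3$ and $\sigma\le\sqrt K$, since otherwise the claimed bound exceeds $2$. Then $\|x\|_1\le2\sqrt K\le\sqrt k$. By Cauchy–Schwarz, for nonzero $w\perp x$,
$$\|w\|_1\le2\sqrt k\,\|w\|_2\quad\Longrightarrow\quad\operatorname{span}(x,w)\subset\mathcal C_{5k}. \tag{11}$$

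*The normalization.* A sum of points of $\mathcal K$ makes all $\Re(\tilde a_mu)$, $m\in I'$, positive, so the maximum in (8) is finite and attained. First-order optimality gives $g(u)\le g(z)\le1$ on the unit ball. Thus
$$|g(u)|\le\|u\|_{(k)}\quad\text{for all }u. \tag{12}$$

We claim that $g(x)\ge\mu$. Choose a 3-sparse unit vector $f$ orthogonal to $x$ and $z$. For $t$ uniform on $[1,2]$, put $v_t=z+tf$ and $P_t=\operatorname{span}(x,v_t)$. The component of $v_t$ orthogonal to $x$ has $\ell_2$ norm at least $1$ and $\ell_1$ norm at most $\sqrt k+2\sqrt K+2\sqrt3\le2\sqrt k$. By (11), the RPP applies to $P_t$.

Put $\eta=\kappa/32$ and $\gamma=\kappa^2/768$, and consider a row with $|a_mx|\le\gamma|a_mz|$. If $a_mz=0$, then $\omega_m(P_t)=0$. Otherwise, the event $|a_mv_t|<\eta|a_mz|$ is possible only if $|a_mf|\ge|a_mz|/4$, so its probability is at most $8\eta=\kappa/4$. Outside this event, since $\|v_t\|_2\le3$,
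$$\omega_m(P_t)\le\frac{2\rho_m^-}{\rho_m^+}\le\frac{6|a_mx|}{|a_mv_t|}\le\frac{6\gamma}\eta=\frac\kappa4 .$$
Such a row therefore has $\mathbb E\,\omega_m(P_t)\le\kappa/2$.

By the RPP, at least $\kappa M/2$ rows must have $|a_mx|>\gamma|a_mz|$. At least $\kappa M/4$ of them lie in $I$, and hence in $I'$. Each contributes at least $\gamma\cos\tau/M$ to $g(x)$, and all other contributions are nonnegative. So $g(x)\ge\kappa\gamma/8=\mu$.

*The error.* The point $x/g(x)$ is feasible for (9). Consequently $u=g(x)\hat u$ lies in $\mathcal K$, with $\|u\|_1\le\|x\|_1$ and $g(u)=g(x)$. Write $h=u-x=\alpha x+w$ with $w\perp x$. Since $g(h)=0$, (12) gives $\mu|\alpha|\le\|w\|_{(k)}$.

The inequality $\|x+h\|_1\le\|x\|_1$ gives $\|h\|_1\le2\sqrt K\|h\|_2+2\sigma$. Hence
$$\|w\|_1\le4\sqrt K|\alpha|+2\sqrt K\|w\|_2+2\sigma .$$
Substituting $\sqrt K=\mu\sqrt k/8$ and the bound on $\alpha$, we obtain
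$$\|w\|_1\le\tfrac32\sqrt k\,\|w\|_2+4\sigma .$$

If $\|w\|_2\le8\sigma/\sqrt k$, then $\|w\|_{(k)}\le24\sigma/\sqrt k$, and
$$\|\hat x-x\|_2\le2\|h\|_2\le\frac{64\sigma}{\mu\sqrt k}=\frac{8\sigma}{\sqrt K}.$$

Otherwise (11) applies to $P=\operatorname{span}(x,w)$. Let $\theta$ be the angle between $x$ and $u$, and put $\theta'=\min(\theta,\pi/2)$. The convex cone $\mathcal K$ contains a vector of $P$ at angle $\theta'$ from $x$. By (7), $\omega_m(P)\sin\theta'\le4\tau$ for all $m\in I$. Summing over $I$ gives $\frac34\kappa\sin\theta'\le4\tau$. Therefore $\|\hat x-x\|_2=2\sin(\theta/2)\le2\sin\theta'\le11\tau/\kappa$. ∎

### C. Two Lemmas on Row Scales

The first lemma assigns a scale to each row. It is a finite-dimensional form of Nikishin's factorization theorem [14], in which the scales are the measurements of a single vector.

**Lemma 4.1:** For every matrix $A$ and every $n>0$ there is $\zeta\in\mathbb C^N$, with $\|\zeta\|_2\le1$ and $\|\zeta\|_1\le\sqrt n$, such that for all $v$ and all $T>0$,
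$$\operatorname{frac}\{|a_mv|>T|a_m\zeta|\}\le\frac{4\|v\|_2^2}{T^2}+\frac{3\|v\|_1}{T\sqrt n}.$$

*Proof:* Let $\zeta$ maximize
$$\Psi(\zeta)=\frac1M\sum_{a_m\ne0}\log|a_m\zeta|-\frac{\|\zeta\|_2^2}2-\frac{\|\zeta\|_1}{\sqrt n}.$$
Optimality under scaling gives $\|\zeta\|_2^2+\|\zeta\|_1/\sqrt n\le1$. Average the inequality $\Psi(\zeta+e^{i\phi}v)\le\Psi(\zeta)$ over $\phi$. By Jensen's formula, the mean of $\log|a_m\zeta+e^{i\phi}a_mv|$ is $\log\max(|a_m\zeta|,|a_mv|)$. Hence
$$\frac1M\sum_{a_m\ne0}\log^+\frac{|a_mv|}{|a_m\zeta|}\le\frac{\|v\|_2^2}2+\frac{\|v\|_1}{\sqrt n}.$$
Apply this to $(e/T)v$. ∎

The second lemma finds rows that are round on a plane and are not small compared with a reference measurement. Given an orthonormal basis $x,v$ of $P$, let $x_\theta=x\cos\theta+v\sin\theta$ and $v_\theta=x_{\theta+\pi/2}$. For real $z$ with $\|z\|_2\le1$, for $L\ge1$, and for $0<t\le1/(10L)$, put
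$$p=x_\theta+tz,\qquad p'=p+Lt\,v_\theta. \tag{13}$$
Both norms lie in $[0.8,1.2]$, and the parallelogram they span has area at least $0.9Lt$. So the sine of their angle is at least $Lt/2$. A row *separates* this pair if both measurements are nonzero and their phases differ by more than $t$.

We also use an elementary fact. If a real-linear map on $\mathbb R^2$ has norm $\rho$, its value at a uniformly random unit vector has modulus below $\gamma\rho$ with probability at most $\gamma$.

**Lemma 4.2:** For $\delta\in(0,1)$ and $L\ge1$ there is $\eta>0$ with the following property. Fix $P$ and $z$, and suppose that every pair (13) is separated by at least $\delta M$ rows. Then at least $\delta M/2$ rows satisfy
$$\rho_m^-(P)\ge\eta\max\{\rho_m^+(P),|a_mz|\}>0 .$$

*Proof:* Put $\gamma=\delta/(16L)$, $t_0=\gamma/(10L)$ and $\eta=t_0\gamma^{4/\gamma}$. Choose $\theta$ uniformly, and choose $\log t$ uniformly in $[\log\eta,\log t_0]$.

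A row that vanishes on $P$ never separates. Rescale any other row so that $\rho_m^+=1$. Each of the events
$$|a_mx_\theta|<\gamma,\qquad\gamma^3<t|a_mz|<1/\gamma$$
has probability at most $\gamma$. Suppose that neither occurs. With $W=a_mv_\theta/a_mp$, the phase difference is $|\angle(1+LtW)|$. Consider two cases.

- If $t|a_mz|\ge1/\gamma$, then $|a_mp|\ge1/(2\gamma)$, so $|W|\le2\gamma$.
- If $t|a_mz|\le\gamma^3$ and $\rho_m^-\le\gamma^3$, then $|a_mp|\ge\gamma/2$. So $|W|\le2/\gamma$ and $|\Im W|\le(\rho_m^-+t|a_mz|)/|a_mp|^2\le8\gamma$.

In both cases $Lt|W|\le1/5$ and $|\Im W|\le8\gamma$. The phase difference is then at most $10L\gamma t\le t$, and the row does not separate.

Thus, outside the two events, a separating row has $t|a_mz|\le\gamma^3<\rho_m^-$. Since $\eta\le\min(t,\gamma^3)$, it satisfies the conclusion. Taking expectations, the fraction of rows satisfying the conclusion is at least $\delta-2\gamma\ge\delta/2$. ∎

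### D. Proof of Theorem 3.3

Take a plane $P_0\subset\mathcal S_K$ and a real $z$ with $\|z\|_2\le1$ and $\|z\|_1\le\sqrt K$. Put $L=10\Lambda$.

Suppose that fewer than $\delta M$ rows separate some pair (13). After erasing those rows, the two normalized vectors have a common $(t,\delta)$-observation. Each has $\sigma_K\le1.25\,t\sqrt K$, so (4) bounds their distance by $4.5\Lambda t$. But their distance is at least $Lt/2=5\Lambda t$, a contradiction. Hence Lemma 4.2 applies.

For $z=0$ this argument uses only $K$-sparse signals. It gives $\operatorname{avg}\omega_m(P_0)\ge\eta\delta/2$, which proves part 1.

For part 2, take $\zeta$ from Lemma 4.1 with $n=K$, and let $z=\Re(e^{i\phi}\zeta)$ with $\phi$ uniform. The map $(\cos\phi,\sin\phi)\mapsto a_mz$ has norm at least $|a_m\zeta|/2$. So $|a_mz|<\delta|a_m\zeta|/8$ with probability at most $\delta/4$. Put $\eta'=\eta\delta/8$. Averaging Lemma 4.2 over $\phi$ shows that at least $\delta M/4$ rows satisfy
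$$\rho_m^-(P_0)\ge\eta'\max\{\rho_m^+(P_0),|a_m\zeta|\}>0. \tag{14}$$

Now let $P\subset\mathcal C_{\epsilon^2K}$ have orthonormal basis $x,v$, with $\epsilon$ small. Keep the $K$ coordinates on which $|x_j|+|v_j|$ is largest. Each discarded part has $\ell_\infty$ norm at most $2\epsilon/\sqrt K$ and $\ell_1$ norm at most $\epsilon\sqrt K$, and hence $\ell_2$ norm at most $\sqrt2\epsilon$. Gram–Schmidt applied to the retained parts gives an orthonormal basis $x_0,v_0$ of a plane $P_0\subset\mathcal S_K$, with
$$\|x-x_0\|_{(K)}+\|v-v_0\|_{(K)}=O(\epsilon).$$

Choose $\epsilon$ small in terms of $\delta$ and $\eta'$. By Lemma 4.1, outside $\delta M/8$ rows both $|a_m(x-x_0)|$ and $|a_m(v-v_0)|$ are at most $\eta'|a_m\zeta|/4$. At least $\delta M/8$ rows satisfy these bounds together with (14). For those rows, the singular values on $P$ and on $P_0$ differ by at most $\rho_m^-(P_0)/2$, so $\omega_m(P)\ge\eta'/3$. Hence $\operatorname{avg}\omega_m(P)\ge\delta\eta'/24$. ∎

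### E. Proof of Theorem 3.4

All constants in this proof depend only on $\kappa$. Put
$$\beta=\kappa/56,\qquad n=\lfloor s/4\rfloor,\qquad n'=\lfloor\beta^2n/2\rfloor .$$
Here $k$ denotes an integer with $K\le k\le n'/2$, to be chosen in Step 5.

*Step 1: Construction of $B$.* We use a minimax argument familiar from stable lotteries in committee selection [15]. One player chooses columns $j_1,\dots,j_n$, and an opponent chooses a column $j$. The first player loses
$$\operatorname{avg}\frac{|A_{mj}|^2}{|A_{mj}|^2+nQ_m^2},\qquad Q_m^2=\frac1n\sum_{l=1}^n|A_{mj_l}|^2,$$
where $0/0=0$. Against any distribution of $j$, drawing the $j_l$ independently from the same distribution gives expected loss at most $1/(n+1)$, by exchangeability. The minimax theorem provides a random tuple whose expected loss is at most $1/n$ against every $j$.

For that tuple, choose quantiles $r_m\ge0$ with $\Pr(Q_m<r_m)\le\beta\le\Pr(Q_m\le r_m)$. Then, for every $j$,
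$$\operatorname{avg}\frac{|A_{mj}|^2}{|A_{mj}|^2+nr_m^2}\le\frac1{\beta n}. \tag{15}$$

Call an entry a *spike* if $|A_{mj}|>\sqrt n\,r_m$. By (15), each column has at most $2M/(\beta n)$ spikes. In particular, the spikes of any $n'$ columns occupy at most $\beta M$ rows.

Form $D$ by zeroing the spikes and dividing row $m$ by $r_m$. If $r_m=0$, the row is already zero and is left so. Then $|D_{mj}|\le\sqrt n$, and (15) gives $\operatorname{avg}|D_{mj}|^2\le2/\beta$. Apply Lemma 4.1 to $D$, with parameter $n'$, to obtain $\zeta$. Writing $d_m$ for the rows of $D$, set
$$b_m=\frac{d_m}{\max(1,|d_m\zeta|)},\qquad R_m=r_m\max(1,|d_m\zeta|).$$
The matrix $B$ has the stated form. If row $m$ has no spike on the support of $u$, then $a_mu=r_md_mu=R_mb_mu$.

*Step 2: Upper bound.* For a $k$-sparse unit vector $v$, we have $|b_mv|\le\sqrt{nk}$. Lemma 4.1 gives
$$\operatorname{frac}\{|b_mv|>T\}\le7\max\{T^{-2},\ \sqrt{k/n'}\;T^{-1}\}.$$
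Let $J$ be any set of $qM$ rows. Integrate the minimum of $q$ and this tail bound, splitting at $T=\sqrt{n'/k}$. The result is
$$\frac1M\sum_{m\in J}|b_mv|\le6\sqrt q+\xi,\qquad\xi=7\sqrt{k/n'}\,\log\big(k\sqrt{n/n'}\big). \tag{16}$$
By block decomposition, (16) holds for an arbitrary vector $v$ with the right side multiplied by $\|v\|_{(k)}$. We will have $\xi\le1$, so the constant is at most $7$ when $J$ contains all rows.

*Step 3: A sparse reference vector.* We construct a random $z\in\mathcal S_{n+n'}$, with $\|z\|_2\le1$, such that
$$\operatorname{avg}\Pr\big(|a_mz|<\beta^{5/2}R_m/10\big)\le6\beta. \tag{17}$$

We first sparsify $\zeta$ by Maurey's empirical method (see [9]). Let $\zeta'$ be the mean of $n'$ independent vectors, each equal to $\|\zeta\|_1(\zeta_j/|\zeta_j|)e_j$ with probability $|\zeta_j|/\|\zeta\|_1$. If $\zeta=0$, take $\zeta'=0$. Then
$$\mathbb E\|\zeta'\|_2^2\le2,\qquad\operatorname{avg}\mathbb E|d_m(\zeta'-\zeta)|^2\le2/\beta .$$
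Using the tuple of Step 1 and independent standard real Gaussians $\gamma,\gamma',\gamma_l$, put
$$z'=\gamma\,\Re\zeta'+\gamma'\,\Im\zeta'+\frac1{\sqrt n}\sum_{l=1}^n\gamma_le_{j_l},\qquad z=\frac{z'}{\max(\|z'\|_2,\ 2/\sqrt\beta)}.$$
Then $\mathbb E\|z'\|_2^2\le3$. Given $\zeta'$ and the tuple, $a_mz'$ is a centered Gaussian vector in $\mathbb R^2$ with total variance
$$V_m^2=|a_m\Re\zeta'|^2+|a_m\Im\zeta'|^2+Q_m^2 .$$

For a uniformly random row $m$, exclude the following events:

- $|d_m(\zeta'-\zeta)|>2/\beta$, of probability at most $\beta/2$;
- a spike on the support of $\zeta'$, of probability at most $\beta$;
- $Q_m<r_m$, of probability at most $\beta$;
- $|a_mz'|<\beta V_m$, of probability at most $2\beta$, since one component has variance at least $V_m^2/2$;
- $\|z'\|_2>2/\sqrt\beta$, of probability at most $\beta$.

Outside these events, $R_m\le|a_m\zeta'|+3r_m/\beta\le5V_m/\beta$ and $|a_mz|\ge\beta^{3/2}V_m/2$. This proves (17).

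*Step 4: Lower bound.* Let $P\subset\mathcal S_{2k}$ be a plane. For every realization of $z$, each pair (13) spans a plane in $\mathcal S_s$. On that plane, at least $\kappa M/2$ rows have $\omega_m\ge\kappa/2$. With $L=16/\kappa$, (7) shows that these rows separate the pair.

Apply Lemma 4.2 with $\delta=\kappa/2$, average using (17), and put $c_0=\eta\beta^{5/2}/10$. A fraction at least $\kappa/4-6\beta$ of the rows have $\rho_m^-(P)>0$ and $\rho_m^-(P)\ge c_0R_m$. Discard the at most $\beta M$ rows with a spike on the support of $P$. On the remaining rows $a_m=R_mb_m$ on $P$, and so $R_m>0$. We conclude that
$$\text{at least }\kappa M/8\text{ rows of }B\text{ have both singular values on }P\text{ at least }c_0. \tag{18}$$
Every $K$-sparse vector lies in such a plane. So (16) and (18) prove part 1.

*Step 5: Reconstruction.* Put $c_1=\kappa c_0/32$ and $\lambda=9/\sqrt k$. Let $J$ consist of the rows with arbitrary errors and the rows with a spike on the support of $x$. Then $q=|J|/M\le c+2K/(\beta n)$. Put $\vartheta=6\sqrt q+\xi$.

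Choose $k$ to be a large constant multiple of $K$, then $c$ small, and then $C$ large. The condition $s\ge CK\log^2(2K)$ ensures that $k\le n'/2$ and that $\xi$ is small. We may also assume that $\tau$ is below any fixed positive constant, since the error never exceeds $2$. We can therefore arrange that
$$\lambda\sqrt K+\vartheta+7\tau\le c_1^2/20,\qquad q\le\kappa/16. \tag{19}$$

Let $F$ be the objective of (10), which is a norm, and now let $g(u)=\operatorname{avg}\Re(\tilde b_mu)$. Outside $J$ we have $|\angle(\tilde b_mx)|\le\tau$. By (16) and (18),
$$|g(u)|\le7\|u\|_{(k)},\qquad g(x)\ge2c_1\cos\tau-\vartheta\ge c_1. \tag{20}$$

Take $w\perp x$. Let $w_0$ be its restriction to the support of $x$ and its $k$ largest other coordinates, so that $w_0\perp x$. If $w_0\ne0$, apply (18) to $\operatorname{span}(x,w_0)$. For each row it provides, the component of $b_mw_0$ perpendicular to $b_mx$ has length at least $c_0\|w_0\|_2$. At least $\kappa M/16$ of these rows lie outside $J$, and they satisfy
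$$|\Im(\tilde b_mw_0)|\ge c_0\|w_0\|_2-\tau|b_mw_0|.$$
Thus $\operatorname{avg}|\Im(\tilde b_mw_0)|\ge(2c_1-14\tau)\|w_0\|_2\ge c_1\|w_0\|_2$. The $\ell_2$ norms of the remaining blocks of $w$ sum to at most $\|w\|_1/\sqrt k$. By (16),
$$F(w)\ge\lambda\|w\|_1+c_1\|w\|_2-8\|w\|_1/\sqrt k\ge c_1\|w\|_{(k)}. \tag{21}$$

Finally, write $u=g(x)\hat u=(1+\alpha)x+w$ with $w\perp x$. Then $F(u)\le F(x)$ and $g(u)=g(x)$. By (20), $|\alpha|\le7\|w\|_{(k)}/c_1$.

Apply $|a+b|\ge|a|+|b|-2\min(|a|,|b|)$ to every term of $F(x+w)$. On the support of $x$ and on $J$, bound the minimum by the term from $w$. Elsewhere bound it by the term from $x$. This gives
$$F(x+w)\ge F(x)+F(w)-2(\lambda\sqrt K+\vartheta)\|w\|_{(k)}-14\tau .$$
On the other hand, $F(x+w)\le(1+|\alpha|)F(x)$ and $F(x)\le\lambda\sqrt K+\vartheta+7\tau$. With (19) and (21), we obtain
$$c_1\|w\|_{(k)}\le\left(\frac7{c_1}+2\right)\frac{c_1^2}{20}\|w\|_{(k)}+14\tau .$$
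Hence $\|w\|_{(k)}\le28\tau/c_1$, and $\|\hat x-x\|_2\le2(|\alpha|+\|w\|_2)\le C\tau$. ∎

## V. Discussion and Conclusion

The RPP plays both roles of the RIP for phase-only measurements. It separates signals at every scale, and on compressible signals it guarantees exact and robust convex reconstruction. It is also necessary for robustness to noise, erasures and approximate sparsity. Stable angle embeddings inherit these guarantees when they embed complex signals, and the examples of Section III show why the class of embedded signals matters.

The characterization concerns recovery of all sparse signals with one matrix. Subsampled Fourier matrices fail the RPP already on $\mathcal S_3$, since real symmetric signals have real transforms. Guarantees for such matrices must restrict the signals. We have not optimized the constants, and those in Thms. 3.3 and 3.4 are very large.

Three questions remain open. The first is whether the preconditioner of Thm. 3.4 can be computed in polynomial time; our construction solves an exponentially large game and a nonconvex maximization, once per matrix. The second is whether the factor $\log^2(2K)$ is needed there. The third is whether greedy algorithms admit guarantees of the same generality.
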